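# Sharp bounds for reusing solutions and Schur forms for $M$-matrix algebraic Riccati equations with several parameters

Claude

*Autonomous unpublished manuscript*

**Abstract** Newton-like methods for an $M$-matrix algebraic Riccati equation can reuse work done for nearby coefficients. We determine how much can be saved when the coefficient matrix is $K_0-\sum_{k=1}^d q_kE_k$, with $E_k\ge0$, $q\in[1,2]^d$ and $d\ge2$ fixed. The parameters are kept at a small relative distance $\delta$ from the boundary of the region where this is a nonsingular $M$-matrix and the minimal solution has norm at most one. All bounds concern the worst case over matrices of all sizes. If $\varepsilon$ is below a suitable power of $\delta$, the smallest linear space that approximates all the solutions to within $\varepsilon$ has dimension $\Theta(\delta^{-(d-1)/2}\log^d(1/\varepsilon))$. We also consider a general class of residual-based methods that reach each parameter value with $\sigma\log(1/\varepsilon)$ uses of stored solutions and Schur forms, where $2\le\sigma\le1/\delta$ and $\varepsilon\le10^{-3}$. For these methods, storage at $\Theta((\sigma\delta)^{-(d-1)/2})$ parameter values is necessary and sufficient. If stored data may be used only for entrywise larger parameters, as in the usual proof of monotone convergence, this number is squared.

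**Keywords** Algebraic Riccati equation · $M$-matrix · Newton-like method · Parameter dependence · Monotone convergence · Lower bound

**Mathematics Subject Classification** 15A24 · 41A46 · 65F45 · 65H10

## 1 Introduction

We study families of Riccati equations
$$\mathcal R(X)=XCX-XD-AX+B=0 \tag{1}$$
in an $m\times n$ unknown $X$, for which
$$K=\begin{bmatrix}D&-C\\-B&A\end{bmatrix}$$
is a nonsingular $M$-matrix. This means that $K$ has no positive off-diagonal entry and that $K^{-1}\ge0$. Such an equation is called a MARE. Inequalities between vectors or matrices are entrywise, as are functions of vectors. We write $\mathbf 1$ for the vector of ones and $\|\cdot\|$ for the $\infty$-norm.

The following facts are standard [5, 9, 11].

**Theorem 1** *The MARE (1) has a minimal nonnegative solution $S$. The maps $X\mapsto AX+XD$ and $X\mapsto(A-SC)X+X(D-CS)$ have inverses that preserve nonnegativity. If $K\mathbf 1\ge0$, then $\|S\|\le1$.*

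A Newton step for (1) solves a Sylvester equation, and most of its cost lies in two Schur decompositions. Guo [10] proved that monotone convergence survives when these are reused for several steps. He also pointed out an advantage over the doubling algorithm. If an uncertain entry of $K$ is decreased in small steps, each computed solution is a valid initial guess for the next equation. He remarked that several parameters can be treated likewise. We ask how far these two kinds of reuse can be taken.

A *family* has the form
$$K(q)=K_0-\sum_{k=1}^dq_kE_k,\qquad E_k\ge0, \tag{2}$$
where $K_0$ is a nonsingular $M$-matrix. It is a *single-entry family* if each $E_k$ has just one nonzero entry. We write $\mathcal R_q$, $S(q)$, $A(q)$ and so on for the objects belonging to $K(q)$, and put
$$\Omega=\{q>0: K(q)\text{ is a nonsingular $M$-matrix and }\|S(q)\|\le1\},$$
$$Q_\delta=\{q\in[1,2]^d: e^{\delta}q\in\Omega\}.$$
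The bound on $\|S(q)\|$ fixes the scale for absolute errors. It is automatic in Markov models, where $K(q)\mathbf 1\ge0$. The boundary of $\Omega$ may contain singular and critical equations.

The task is to approximate $S(q)$ to within $\varepsilon$ for all $q\in Q_\delta$. For one parameter, Schur forms at $O(\log(1/\delta))$ parameter values suffice, with $O(\log(1/\varepsilon))$ Sylvester equations per target. For fixed $d\ge2$, $\delta\le1/20$ and $\varepsilon\le10^{-3}$, we prove the following statements about the worst family of any size.

1. Allow $\sigma\log(1/\varepsilon)$ steps of Algorithm 1 below for each $q$, where $2\le\sigma\le1/\delta$. Then solutions and Schur forms must be stored at $\Theta((\sigma\delta)^{-(d-1)/2})$ parameter values.
2. If data stored at $a$ may be used only for $q\ge a$, the number becomes $\Theta((\sigma\delta)^{-(d-1)})$. The modified Newton method of [10], with its derivative carried over from $a$, attains this order.
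3. If $\varepsilon$ is below a suitable power of $\delta$, a linear space that serves all of $Q_\delta$ needs dimension $\Theta(\delta^{-(d-1)/2}\log^d(1/\varepsilon))$. Such a space is obtained by solving that many matrix equations, only $O(\delta^{-(d-1)/2})$ of which are nonlinear.

For comparison, a grid of mesh $\delta$ has about $\delta^{-d}$ points. Single-entry families give the lower bounds in the last two statements, and also in the first when $\sigma$ is bounded.

Later work on Newton-like methods for such equations [12, 15] treats one equation at a time. Kressner, Kürschner and Massei [14] update the solutions of related quadratic equations after a low-rank change, and Schmidt and Haasdonk [18] use reduced bases for symmetric Riccati equations. The closest approximation results that we know concern parametric differential equations. They include logarithmically spaced samples for one parameter [16], Taylor approximation through holomorphic extension [7], and libraries of local Taylor polynomials [6]. We use these ideas. On cubes whose size is the distance to the boundary, they lead to the exponent $d-1$. We halve it by passing to logarithmic coordinates, where $\Omega$ is convex, and using a covering of the kind known from polytope approximation [1, 2]. We know of no earlier lower bounds of the above kinds for MAREs.

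## 2 Newton-like methods with stored Schur forms

An *anchor* is a vector $a\ge0$ for which $K(a)$ is a nonsingular $M$-matrix. At an anchor we store $S(a)$ and the Schur forms needed to invert
$$L_a(H)=(A(a)-S(a)C(a))H+H(D(a)-C(a)S(a)).$$
This map is the negative of the derivative of $\mathcal R_a$ at $S(a)$. Given a nonempty set $\mathcal A$ of anchors, a target $q$ is treated as follows.

**Algorithm 1** Put $V_0=\{0\}$. For $i=1,\dots,s$, choose $a_i\in\mathcal A$ and put $V_i=V_{i-1}+\operatorname{span}\{Y_i\}$, where either $Y_i=S(a_i)$ or
$$L_{a_i}(Y_i)\in\operatorname{span}\{\mathcal R_p(Y):p\in\mathbb R^d,\ Y\in V_{i-1}\}.$$
Return any $X\in V_s$.

All choices may depend on the family and on $q$ in any way. Since $\mathcal R_p$ is quadratic, its first and second derivatives, evaluated at and applied to elements of $V_{i-1}$, are linear combinations of residuals. So the algorithm covers the modified Newton and Chebyshev iterations with stored derivatives. It also covers Anderson acceleration, Newton–Krylov methods preconditioned by the $L_a$, and extrapolation from stored solutions.

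A run is *ordered* if $a_i\le q$ for all $i$. This ensures $K(a_i)\ge K(q)$, which is the condition behind the warm starts in [10].

Let $F$ be the least number such that every family (2) has a set of at most $F$ anchors from which Algorithm 1 can achieve $\|X-S(q)\|\le\varepsilon$ for every $q\in Q_\delta$. Define $F_{\rm ord}$ in the same way for ordered runs. These numbers depend on $d,\delta,s,\varepsilon$. Only the anchors are shared between different targets.

To allow unrestricted sharing we use a third number. Let $N=N(d,\delta,\varepsilon)$ be the least number such that, for every family, some subspace of $\mathbb R^{m\times n}$ of dimension at most $N$ is within $\varepsilon$ of each $S(q)$, $q\in Q_\delta$. If a procedure returns linear combinations of the solutions of the matrix equations it has solved, it must solve at least $N$ of them in the worst case, however many Schur forms it computes. This applies to the strategy of [10] started from zero, since every iterate is then a sum of corrections.

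We work in exact arithmetic and do not count the work of choosing anchors or forming right-hand sides. Throughout,
$$0<\delta\le\frac1{20},\qquad 0<\varepsilon\le10^{-3},\qquad 2\le\sigma:=\frac{s}{\log(1/\varepsilon)}\le\frac1\delta. \tag{3}$$
Constants implied by $O$, $\Theta$, $\lesssim$ and $\gtrsim$ depend only on $d$.

## 3 Upper bounds

Note that
$$\mathcal R_q(X)=\mathcal R_0(X)+\sum_kq_k\mathcal E_k(X),\qquad \mathcal E_k(X)=\begin{bmatrix}X&I\end{bmatrix}E_k\begin{bmatrix}I\\X\end{bmatrix}.$$
The convexity statement in the first lemma is in the spirit of Kingman [13].

**Lemma 1** *The set $\mathcal Y=\{y\in\mathbb R^d:e^y\in\Omega\}$ is convex, and $y'\le y\in\mathcal Y$ implies $y'\in\mathcal Y$. On $\Omega$, the function $S(q)$ is a power series with nonnegative coefficients.*

*If $p:\mathbb C\to\mathbb C^d$ is entire and $|p(t)|\in\Omega$ for $|t|\le R$, this series defines $f(t)=S(p(t))$ with $\|f(t)\|\le1$ and $\mathcal R_{p(t)}(f(t))=0$. In $|t|<R$, the function $f$ is the Cauchy integral of its values on $|t|=R$.*

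*Proof* Put $X_0=0$ and
$$A(0)X_{i+1}+X_{i+1}D(0)=B(0)+X_iC(0)X_i+\sum_kq_k\mathcal E_k(X_i).$$
By Theorem 1 and induction, the $X_i$ are polynomials in $q$ whose coefficients are nonnegative and increase with $i$. Also $X_i(q)\le S(q)$ whenever $q\ge0$ and $K(q)$ is a nonsingular $M$-matrix. The limit is then a nonnegative solution, so it equals $S(q)$. This gives the power series.

For $q\ge0$, the matrix $K(q)$ is a nonsingular $M$-matrix exactly when $\sum_j(K_0^{-1}\sum_kq_kE_k)^j$ converges [4]. With $q=e^y$, the entries of both series are nonnegative combinations of functions $e^{\alpha^Ty}$ with $\alpha\ge0$. They are therefore convex and nondecreasing in $y$, which proves the statements about $\mathcal Y$.

Finally, the entire functions $X_i(p(t))$ have norm at most one on $|t|\le R$ and converge there to $f(t)$. Pass to the limit in the recurrence and in Cauchy's formula. □

We begin with ordered runs, for which convergence is monotone.

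**Theorem 2** *Under (3), $F_{\rm ord}\lesssim(\sigma\delta)^{-(d-1)}$ for $d\ge2$, and $F_{\rm ord}\lesssim\log(1/\delta)$ for $d=1$. These bounds are attained by the monotonically increasing iteration*
$$X_0=S(a),\qquad X_{i+1}=X_i+L_a^{-1}\mathcal R_q(X_i), \tag{4}$$
*with a suitable anchor $a\le q$.*

*Proof* Put $R=1+2/\sigma\ge e^{1/\sigma}$ and $p(t)=a+t(q-a)$. Suppose that $0<a\le q$ and $p(R)\in\Omega$. Define $H_0=0$ and
$$L_a(H_{i+1})=H_iC(a)H_i+t\sum_k(q_k-a_k)\mathcal E_k(S(a)+H_i).$$
Then $X_i=S(a)+H_i(1)$. By induction, $H_{i+1}-H_i$ is a polynomial in $t$ that has nonnegative coefficients and is divisible by $t^{i+1}$. Also $H_i(t)\le S(p(t))-S(a)$ for $0\le t\le R$, since the right side is a nonnegative fixed point of the recurrence. Hence $X_i$ increases to $S(q)$, and
$$0\le S(q)-X_{s-1}\le R^{-s}\sum_{i\ge s-1}(H_{i+1}-H_i)(R)\le R^{-s}S(p(R)).$$
The error after $s$ steps is thus at most $e^{-s/\sigma}=\varepsilon$.

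It remains to choose the anchors. Put $h_j=2^{j-1}\sigma\delta$, and let $J$ be the first index with $h_J\ge1$. For $q\in Q_\delta$, let $j\in\{0,\dots,J\}$ be the largest index with $q+2^j\delta\mathbf 1\in\Omega$. It exists because $q+\delta\mathbf 1\le e^\delta q$. If $j=J$, take $a=\mathbf 1$. Otherwise obtain $a$ by rounding $q$ down to the grid $\mathbf 1+h_j\mathbb Z^d$. In both cases $p(R)\le q+2^j\delta\mathbf 1$, so $p(R)\in\Omega$.

For $j<J$ we have $a\in\Omega$, while $a+3h_j\mathbf 1\ge q+2^{j+1}\delta\mathbf 1$ lies outside $\Omega$. So each line parallel to $\mathbf 1$ carries at most three anchors of level $j$. The grid points in $[1,2]^d$ lie on at most $d(2/h_j)^{d-1}$ such lines. Summing over $j$ completes the proof. □

To improve on this we use self-concordant barriers; see [17, Chapter 2].

**Theorem 3** *Every nonempty bounded open convex set $\mathcal C\subset\mathbb R^d$ carries a $C^3$ function $\phi$ with positive definite Hessian and the following properties, where $|u|_x^2=u^T\nabla^2\phi(x)u$.*

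(a) *If $x\in\mathcal C$ and $r=|x'-x|_x<1$, then $x'\in\mathcal C$ and $(1-r)|u|_x\le|u|_{x'}\le|u|_x/(1-r)$ for all $u$.*

(b) *$\nabla\phi(x)^T(x'-x)\le\vartheta$ for all $x,x'\in\mathcal C$, where $\vartheta$ depends only on $d$.*

The next lemma is a version of known bounds for coverings by Macbeath regions [1, 2]. We include a short proof. The idea of multiplying primal and dual volumes is used in [1].

**Lemma 2** *Let $\mathcal C\subset(-1,1)^d$ be open and convex, and let $\varrho(x)$ be the distance from $x$ to its complement in the $\infty$-norm. For $0<h\le1/2$ there is a set $Z\subset\mathcal C$ such that every $x$ with $\varrho(x)\ge h$ has a point $z\in Z$ with*
$$x\pm16(z-x)\in\mathcal C. \tag{5}$$
*Moreover, $|Z|\lesssim h^{-(d-1)/2}$ for $d\ge2$, and $|Z|\lesssim\log(1/h)$ for $d=1$.*

*Proof* By dyadic summation it suffices to treat the shell $h\le\varrho\le2h$, for any $h\le1$, with $O(h^{-(d-1)/2})$ points. Put $r=1/40$ and $U_z=\{w:|w-z|_z\le r\}$. Consider any set $Z$ in the shell for which the ellipsoids $U_z$ are disjoint.

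If $w\in U_z$, then $z\pm2(w-z)\in\mathcal C$. Since $\varrho$ is concave on $\mathcal C$, we get $h/2\le\varrho(w)\le4h$. One of the points $w\pm5dh\,e_k$ then lies outside $\mathcal C$, since their convex hull contains the cube of radius $5h$ about $w$. Integration along coordinate lines gives
$$\sum_{z\in Z}\operatorname{vol}U_z\lesssim h.$$
By (b), $\|\nabla\phi(w)\|_1\le2\vartheta/h$. As $\nabla\phi$ is injective,
$$\sum_{z\in Z}\operatorname{vol}\nabla\phi(U_z)\lesssim h^{-d}.$$
By (a) and a change of variables,
$$\operatorname{vol}U_z\cdot\operatorname{vol}\nabla\phi(U_z)\ge(1-r)^{2d}\det\nabla^2\phi(z)\,(\operatorname{vol}U_z)^2\gtrsim1.$$
The Cauchy–Schwarz inequality now yields $|Z|\lesssim(h\cdot h^{-d})^{1/2}$.

Take $Z$ maximal. For $x$ in the shell, $U_x$ meets some $U_z$. Then (a) gives $|z-x|_x\le r+r/(1-r)^2<1/16$, and (5) follows. □

We apply the lemma to $\mathcal C=\operatorname{int}\mathcal Y\cap(-1,1)^d$. The target is reached from its anchor along a parabola in logarithmic coordinates.

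**Theorem 4** *Under (3), $F\lesssim(\sigma\delta)^{-(d-1)/2}$ for $d\ge2$.*

*Proof* Put $h=\sigma\delta/4$ and $R^2=1+\delta/h=1+4/\sigma$. Then $h\le1/4$ and $e^{1/\sigma}\le R\le\sqrt3$. Take the anchors $e^z$, $z\in Z$, given by Lemma 2.

Let $q=e^y\in Q_\delta$ and $x=y-h\mathbf 1$. Lemma 1 shows that $\varrho(x)\ge h$. Choose $z$ satisfying (5), and put $u=z-x$, $a=e^z$ and
$$y(t)=y-(1-t)h\mathbf 1+(1-t)^2u,\qquad p(t)=e^{y(t)}.$$
Then $p(0)=a$ and $p(1)=q$.

For $|t|\le R$, the number $w=1-t$ satisfies $|w|^2\le8$ and $2\operatorname{Re}w\ge|w|^2-\delta/h$. Write $\mu=|w|^2/16\le1/2$ and $\operatorname{Re}(w^2)=\beta|w|^2$ with $|\beta|\le1$. Then
$$\operatorname{Re}y(t)\le y+\tfrac\delta2\mathbf 1-8\mu h\mathbf 1+16\mu\beta u\le(1-\mu)(y+\delta\mathbf 1)+\mu(x+16\beta u).$$
The last vector lies in $\mathcal Y$. So Lemma 1 applies to $f(t)=S(p(t))=\sum_jf_jt^j$.

We have $f_0=S(a)$. For $j\ge1$, comparison of coefficients in $\mathcal R_{p(t)}(f(t))=0$ shows that $L_a(f_j)$ is the coefficient of $t^j$ in
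$$\mathcal R_{p(t)}\Big(\sum_{i<j}f_it^i\Big).$$
This coefficient lies in the span of the values of the same expression at real $t$. Hence $s$ steps of Algorithm 1 produce $f_0,\dots,f_{s-1}$.

Using Babenko's weights [3], return $X=\sum_{j<s}(1-R^{-2(s-j)})f_j$. Termwise integration gives
$$S(q)-X=\frac{R^{-s}}{2\pi}\int_0^{2\pi}f(Re^{\mathrm i\theta})e^{-\mathrm is\theta}\sum_{j\in\mathbb Z}R^{-|j|}e^{-\mathrm ij\theta}\,d\theta .$$
The sum is the Poisson kernel, which is positive and has mean one. Thus $\|S(q)-X\|\le R^{-s}\le\varepsilon$. □

The Sylvester equations can also be solved once for all targets.

**Theorem 5** *For $d\ge2$ and $\delta,\varepsilon$ as in (3), $N\lesssim\delta^{-(d-1)/2}\log^d(1/\varepsilon)$. A suitable space is obtained by solving $O(\delta^{-(d-1)/2})$ MAREs and, with the Schur forms of each, $O(\log^d(1/\varepsilon))$ Sylvester equations.*

*Proof* Apply Lemma 2 with $h=\delta$. At each $z\in Z$, compute the Taylor coefficients of $y\mapsto S(e^y)$ up to total degree $k=\lceil\log_2(1/\varepsilon)\rceil$. There are $\binom{k+d}{d}$ of them. As above, each coefficient of positive degree is found from those of lower degree by one application of $L_{e^z}^{-1}$.

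If $e^y\in Q_\delta$, then $\varrho(y)\ge\delta$, so (5) holds with $x=y$ for some $z$. Lemma 1 then applies to $p(t)=e^{z+t(y-z)}$ with $R=2$. By Cauchy's estimate, the Taylor polynomial at $z$ has error at most $\sum_{j>k}2^{-j}\le\varepsilon$ at $y$. □

## 4 Lower bounds

From now on $d\ge2$, except in Lemma 3. The families in this section depend on $d,\delta,s,\varepsilon$, and we do not estimate their sizes. They have $C=0$, so the derivative of $\mathcal R_a$ is $-L_a$ at every matrix. Storing derivatives at matrices other than $S(a)$ would therefore not help.

For such families, the error of Algorithm 1 will be described by a function
$$g(\zeta)=\frac1{1-x^T\zeta}-\frac{u(\zeta)}{\prod_{j=1}^s(1-x_j^T\zeta)},\qquad\zeta\in\mathbb C^d. \tag{6}$$
Here $u$ is a polynomial of degree at most $s$, and $x,x_1,\dots,x_s$ are nonnegative vectors with coordinate sums at most one. For $0<\rho<1$, put
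$$G_M=\{\rho(w_1,\dots,w_d)^T: w_1^M=\dots=w_d^M=1\}.$$
The next lemma uses the classical Bernstein–Walsh argument [19].

**Lemma 3** *Let $d\ge1$, and let $M$ be sufficiently large in terms of $d,s,\rho$ only. For any function (6) and any $\omega\in\mathbb C^d$ with entries of modulus one, put $c=\rho x^T\omega$ and $c_j=\rho x_j^T\omega$. If $c\notin\{0,c_1,\dots,c_s\}$, then*
$$\max_{G_M}|g|\ge\frac{|c|}{2(1-|c|^2)}\prod_{j=1}^s\Big(1+\frac{1-|c|^2}{|c-c_j|}\Big)^{-1}.$$

*Proof* Let $\mu$ be the maximum of $|g|$ on the torus $|\zeta_1|=\dots=|\zeta_d|=\rho$. There, the common denominator in (6) has modulus between $(1-\rho)^{s+1}$ and $2^{s+1}$. The numerator has degree at most $s+1$, so by Cauchy's estimate its coefficients are bounded by $\mu$ times a constant depending on $d,s,\rho$. The same is then true of the Lipschitz constant of $g$ on the torus. Hence $\max_{G_M}|g|\ge\mu/2$ for large $M$.

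Now consider
$$\psi(w)=\frac{\prod_j(1-c_jw)-(1-cw)u(\rho w\omega)}{(w-\bar c)\prod_j(w-\bar c_j)}.$$
It is holomorphic on $|w|\ge1$, including infinity, and $|\psi(w)|=|g(\rho w\omega)|$ for $|w|=1$. By the maximum principle,
$$\mu\ge|\psi(1/c)|=\frac{|c|}{1-|c|^2}\prod_j\frac{|c-c_j|}{|1-c\bar c_j|}.$$
Finally, $|1-c\bar c_j|\le1-|c|^2+|c-c_j|$. □

Let $P_M$ be the cyclic shift matrix of order $M$. Each $M$th root of unity $w$ is an eigenvalue of $P_M$, with eigenvector $(1,w,\dots,w^{M-1})^T$.

*Example 1* Put $\gamma=2/(3\sqrt d)$ and $h=20\sigma\delta$. Among the Euclidean unit vectors with entries in $[0.8/\sqrt d,\,1.2/\sqrt d]$, choose a maximal set $\mathcal N$ with mutual Euclidean distances at least $\sqrt{8h}$. Then $|\mathcal N|\gtrsim h^{-(d-1)/2}$. Let $\mathcal N'\supset\mathcal N$ consist of the vectors $(\nu+\nu')/\|\nu+\nu'\|_2$ with $\nu,\nu'\in\mathcal N$. With $m=|\mathcal N'|$, take
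$$A=\delta I_m,\qquad B=\delta I_m\otimes e_1^T,\qquad C=0,\qquad D(q)=\bigoplus_{\nu\in\mathcal N'}\big(I_M-\gamma(\nu^Tq)P_M\big),$$
where $M$ is as in Lemma 3 for one variable and $\rho=1/(1+\delta)$. For $q\ge0$, the matrix $K(q)$ is a nonsingular $M$-matrix exactly when $\gamma\nu^Tq<1$ for all $\nu\in\mathcal N'$. In that case $K(q)\mathbf 1\ge0$.

**Theorem 6** *Under (3), $F\gtrsim(\sigma\delta)^{-(d-1)/2}$ for $d\ge2$.*

*Proof* Use Example 1. For any anchor $a$ and distinct $\nu,\nu'\in\mathcal N$,
$$\gamma(\nu+\nu')^Ta<\|\nu+\nu'\|_2\le2-\tfrac14\|\nu-\nu'\|_2^2\le2-2h.$$
So an anchor satisfies $\gamma\nu^Ta>1-h$ for at most one $\nu\in\mathcal N$. If there are fewer than $|\mathcal N|$ anchors, some $\nu\in\mathcal N$ has $\gamma\nu^Ta\le1-h$ for all of them. Take the target $q=e^{-2\delta}\nu/\gamma$, which lies in $Q_\delta$.

For $w^M=1$, let $\Lambda_w(X)$ be row $\nu$ of $X$ times the eigenvector of $P_M$ for $w$, placed in block $\nu$. Then $|\Lambda_w(X)|\le\|X\|$. With $\zeta=\rho w$,
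$$\Lambda_w(\mathcal R_p(X))=\delta-\rho^{-1}(1-\gamma\nu^Tp\,\zeta)\Lambda_w(X).$$
Each step of Algorithm 1 therefore adds one factor $1-\gamma\nu^Ta_i\,\zeta$ to the common denominator and at most one to the degree of the numerators. For its output $X$ we get $\Lambda_w(S(q)-X)=\delta\rho\,g(\zeta)$, with $g$ as in (6) in one variable, $x=e^{-2\delta}$ and $x_j=\gamma\nu^Ta_j$.

Apply Lemma 3 with $\omega=1$. We have $c\ge1-3\delta$, $1-c^2\le6\delta$ and $c-c_j\ge\rho(h-2\delta)\ge18\sigma\delta$. Hence
$$\|S(q)-X\|\ge\frac1{15}\Big(1+\frac1{3\sigma}\Big)^{-s}\ge\frac{\varepsilon^{1/3}}{15}>\varepsilon.\qquad\square$$

In Example 1 each parameter occurs in many entries. To obtain a single-entry family we need an interpolation lemma.

**Lemma 4** *Let $\xi_1,\dots,\xi_J$ be rationally independent real numbers, and let $0<r<1$. If $\lambda_1,\dots,\lambda_J$ are sufficiently close to $\mathrm i\xi_1,\dots,\mathrm i\xi_J$, then any values of modulus at most $r$ are interpolated at these points by a finite convex combination of functions*
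$$(1+\tau\lambda/\ell)^{-\ell},\qquad\tau>0,\quad \ell=1,2,\dots. \tag{7}$$

*Proof* By Kronecker's theorem, the vectors $(e^{-\mathrm i\tau\xi_j})_j$, $\tau>0$, are dense in the unit torus of $\mathbb C^J$. The convex hull of this torus is the closed unit polydisc. The functions (7) tend to $e^{-\tau\lambda}$ as $\ell\to\infty$. So the convex hull of finitely many of their value vectors at $(\mathrm i\xi_j)_j$ contains the closed polydisc of radius $r$ in its interior. This persists under a small change of the nodes. □

*Example 2* Put $\gamma=2/(3d)$ and $\rho=1-\delta$. For a given $M$, list the points of $G_M$ as $\zeta^{(1)},\dots,\zeta^{(J)}$. Choose rationally independent $\xi_j\in(0,\delta/2)$, and let
$$D=\eta I+\beta(I-P_n),\qquad\eta,\beta>0.$$
If $\eta$ is small, $\beta$ is large and then $n$ is large, $D$ has eigenvalues $\lambda_j$ as close to $\mathrm i\xi_j$ as we wish, with $|\lambda_j|\le\delta/2$. Let $v_j$ be the corresponding eigenvectors described before Example 1. Since $(1+\delta/2)^2\rho<1$, Lemma 4 gives convex combinations $\mu_1,\dots,\mu_d$ of functions (7) with
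$$\mu_k(\lambda_j)=(1+\lambda_j)^2\zeta_k^{(j)}\quad\text{for all }j,k. \tag{8}$$

The matrix $A(q)$ has the indices $0,1,\dots,d$, together with a chain of $\ell$ further indices for each term (7) in each $\mu_k$. Its nonzero entries are as follows.

- Row $0$ has diagonal entry $1$ and the entry $-\gamma q_k$ in column $k$, for $k=1,\dots,d$.
- Row $k$ has diagonal entry $1$. For each term of $\mu_k$, it has minus the weight of that term in the first column of the corresponding chain.
- A row in a chain has diagonal entry $\ell/\tau$ and the entry $-\ell/\tau$ in the next column of the chain, or in column $0$ if it is the last row of the chain.

Let $B=\delta e_0e_1^T$ and $C=0$. This is a single-entry family.

Every index has a path to $0$ in the graph of $A(q)$, and $A(q)\mathbf 1=(1-\gamma\mathbf 1^Tq)e_0$. So the anchors are the vectors $a\ge0$ with $\gamma\mathbf 1^Ta<1$. Also $K(q)\mathbf 1\ge0$ when $\gamma\mathbf 1^Tq\le1-\delta$. It follows that
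$$\{q\in[1,2]^d:\gamma\mathbf 1^Tq\le e^{-3\delta}\}\subset Q_\delta. \tag{9}$$

There is a unique vector $\varphi_j$ with entry $1$ at index $0$ that is annihilated by all rows of $A(p)+\lambda_jI$ other than row $0$. It does not depend on $p$, and its entry at index $k$ is $\mu_k(\lambda_j)/(1+\lambda_j)$. By (8),
$$(A(p)+\lambda_jI)\varphi_j=(1+\lambda_j)(1-\gamma p^T\zeta^{(j)})e_0. \tag{10}$$
Moreover,
$$\mathcal R_p(X)v_j=\delta e_0-(A(p)+\lambda_jI)Xv_j. \tag{11}$$
Thus the functionals $\Lambda_j(X)=\delta^{-1}(1+\lambda_j)e_0^TXv_j$ satisfy
$$\Lambda_j(S(q))=\frac1{1-\gamma q^T\zeta^{(j)}},\qquad|\Lambda_j(X)|\le\frac{1+\delta/2}{\delta}\|X\|. \tag{12}$$

**Theorem 7** *Let $d\ge2$ and assume (3). There is a single-entry family for which ordered runs need $\gtrsim(\sigma\delta)^{-(d-1)}$ anchors, and arbitrary runs need $\gtrsim(\delta\sigma^2\log^2\sigma)^{-(d-1)/2}$ anchors.*

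*Proof* Use Example 2, with $M$ as in Lemma 3. By (10), (11) and induction, each $X\in V_i$ satisfies
$$Xv_j=\frac{\delta}{1+\lambda_j}\,\frac{u(\zeta^{(j)})}{\prod_{l\le i}(1-\gamma a_l^T\zeta^{(j)})}\,\varphi_j,$$
where $u$ has degree at most $i$ and does not depend on $j$. For the output $X$ we thus have $\Lambda_j(S(q)-X)=g(\zeta^{(j)})$, with $x=\gamma q$ and $x_l=\gamma a_l$ in (6).

Consider targets $q\in[1,2]^d$ with $\mathbf 1^Tx=e^{-3\delta}$. They lie in $Q_\delta$ by (9). For any $h>0$ we can find $\gtrsim h^{-(d-1)}$ of them whose vectors $x$ have mutual distances at least $2h$. If there are fewer anchors than these targets, one target has $\|x-\gamma a\|\ge h$ for every anchor $a$. Fix this target and a run for it.

For $\theta\in[-1,1]^d$, put $\omega_k=\sqrt{1-\delta\theta_k^2}+\mathrm i\sqrt\delta\,\theta_k$. In Lemma 3 we then have $|c|\ge(1-\delta)^2e^{-3\delta}\ge1-5\delta$. Together with (12) this gives
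$$\|S(q)-X\|\ge\frac1{30}\exp(-\Sigma(\theta)),\qquad\Sigma(\theta)=\sum_{l=1}^s\log\Big(1+\frac{10\delta}{|c-c_l|}\Big).$$
It suffices to find $\theta$ with $\Sigma(\theta)\le s/(2\sigma)$, since the error is then at least $\sqrt\varepsilon/30>\varepsilon$.

For ordered runs take $h=22\sigma\delta$ and $\theta=0$. Since $x_l\le x$, we have $c-c_l=\rho\|x-x_l\|_1\ge\rho h$. So $\Sigma(0)\le11s\delta/h=s/(2\sigma)$.

For arbitrary runs take $\kappa=1/(16\sigma\log\sigma)$ and $h=11\sqrt\delta/\kappa$, and let $\theta$ be uniformly distributed on $[-1,1]^d$. Taking imaginary parts gives $|c-c_l|\ge\rho\sqrt\delta\,|(x-x_l)^T\theta|$. The random variable $(x-x_l)^T\theta$ has density at most $1/(2h)$. Therefore
$$\frac1s\,\mathbb E\,\Sigma(\theta)\le\int_0^1\log(1+\kappa/t)\,dt\le\kappa\big(1+\log(1+1/\kappa)\big)\le\frac1{2\sigma}.$$
The last step uses $1+\log(17\sigma^2)\le8\log\sigma$ for $\sigma\ge2$. So a suitable $\theta$ exists. □

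In Example 2, the condition $a\le q$ is equivalent to the entrywise inequality $L_a\ge L_q$. This is the comparison between an old and a current derivative that is used in [10, Lemma 3]. We make no claim about methods whose iterates are monotone for other reasons.

We turn to the dimension $N$. For a multi-index $\alpha$, put $b_\alpha(x)=(|\alpha|!/\alpha!)x^\alpha$. Give the simplex $T=\{p\ge0:\mathbf 1^Tp=1\}\subset\mathbb R^d$ its uniform probability measure. We need a result of Derriennic [8].

**Theorem 8** *The operator*
$$f\mapsto\sum_{|\alpha|=k}\frac{\langle f,b_\alpha\rangle}{\langle1,b_\alpha\rangle}\,b_\alpha$$
*on $L^2(T)$ multiplies the orthogonal polynomials of degree $j\le k$ by $\prod_{i=0}^{j-1}(k-i)/(k+d+i)$.*

Let $\chi$ be a polynomial on $T$ of degree at most $L\le k/2$. By Theorem 8, it is the image of a polynomial $f$ with $\|f\|_{L^2}\le e^{2L(L+d)/k}\|\chi\|_{L^2}$. On $T$ we have $0\le b_\alpha\le1$, and $\langle1,b_\alpha\rangle^{-1}=\binom{k+d-1}{d-1}$. Hence
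$$\chi=\sum_{|\alpha|=k}\chi_\alpha b_\alpha\ \text{ on }T,\qquad|\chi_\alpha|\le(k+1)^{d-1}e^{2L(L+d)/k}\max_T|\chi|. \tag{13}$$

**Theorem 9** *For each $d\ge2$ there is a constant $\kappa_d$ with the following property. If $\delta\le1/20$ and $\varepsilon\le\delta^{\kappa_d}$, then $N\gtrsim\delta^{-(d-1)/2}\log^d(1/\varepsilon)$, even for single-entry families.*

*Proof* We construct many targets and functionals of moderate norm that separate their solutions. Let $t$ be an integer that is large in terms of $d$. Put $k_0=\lceil1/\delta\rceil$ and $\ell=\lceil t/(d\sqrt\delta)\rceil$.

Take the tensor grid of $\ell$ Chebyshev points of $[0,1]$ in each of $p_1,\dots,p_{d-1}$. Keep the nodes whose coordinates are all within $1/(10d^2)$ of $1/d$. They define $\gtrsim\ell^{d-1}$ points $p\in T$ with entries in $[0.9/d,1.1/d]$. The tensor Lagrange polynomial $\chi$ of each node has degree at most $t/\sqrt\delta$ and is bounded by $2^{d-1}$ on $T$.

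Next choose $r_1,\dots,r_t>0$ such that the numbers $r_i^{k_0}$ are equally spaced from $0.02$ to $0.04$. Then $e^{-4\delta}\le r_i\le e^{-3\delta}$. By (9), the vectors $x=r_ip$ give targets $q=x/\gamma\in Q_\delta$. Their number $N_0$ satisfies
$$\delta^{-(d-1)/2}t^d\lesssim N_0\le(t/\delta)^d. \tag{14}$$

Take the Lagrange polynomial for the node $r_i$ in the variable $r^{k_0}$, and multiply it by $(r/r_i)^{tk_0}$. The result has the form $\sum_{j=t}^{2t-1}\beta_{ij}r^{jk_0}$. Here $|\beta_{ij}|\le e^{O(t)}$, because the Lagrange denominators have modulus at least $(0.02/t)^{t-1}(i-1)!(t-i)!$. With $r=\mathbf 1^Tx$, the functions
$$\Phi(x)=\sum_{j=t}^{2t-1}\beta_{ij}\,r^{jk_0}\chi(x/r)$$
each equal one at one target and zero at the others.

Apply (13) with $k=jk_0$, which lies in $[t/\delta,3t/\delta]$, and $L\le t/\sqrt\delta$. The exponent in (13) is at most $2t+2d$. By homogeneity of the $b_\alpha$,
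$$\Phi=\sum_{|\alpha|\le3t/\delta}\Phi_\alpha b_\alpha,\qquad\sum_\alpha|\Phi_\alpha|\,(1-\delta)^{-|\alpha|}\le\delta^{-O(1)}e^{O(t)}. \tag{15}$$

None of these choices depends on $M$. For the family of Example 2, define
$$\Lambda_\Phi=\sum_\alpha\Phi_\alpha\,M^{-d}\sum_{j}(\zeta^{(j)})^{-\alpha}\Lambda_j .$$
We have $1/(1-x^T\zeta)=\sum_\alpha b_\alpha(x)\zeta^\alpha$, and the inner sum is a Riemann sum for Cauchy's coefficient formula. So (12) shows that $\Lambda_\Phi(S(q))\to\Phi(\gamma q)$ as $M\to\infty$. Fix $M$ so large that all these differences are below $1/(2N_0)$ at the targets.

By (12), (14) and (15), the norms of the $\Lambda_\Phi$ have a common bound $\Gamma$ with $N_0\Gamma\le\delta^{-\kappa}e^{\kappa t}$, where $\kappa\ge1$ depends only on $d$. Take $t=\lfloor\log(1/\varepsilon)/(4\kappa)\rfloor$. If $\kappa_d\ge4\kappa$ is large enough, then $t$ is as large as required and $N_0\Gamma\varepsilon\le\sqrt\varepsilon<1/2$.

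Now let $\|X_q-S(q)\|\le\varepsilon$ at each target. The matrix $[\Lambda_\Phi(X_q)]$ of order $N_0$ differs from the identity by less than $1/N_0$ in every entry, so it is nonsingular. The matrices $X_q$ are therefore linearly independent, and (14) gives the result. □

Combining the upper and lower bounds gives the statements of the introduction.

**Corollary 1** *Let $d\ge2$ and assume (3). Then*
$$F=\Theta\big((\sigma\delta)^{-(d-1)/2}\big),\qquad F_{\rm ord}=\Theta\big((\sigma\delta)^{-(d-1)}\big)=\Theta(F^2).$$
*If also $\varepsilon\le\delta^{\kappa_d}$, then $N=\Theta\big(\delta^{-(d-1)/2}\log^d(1/\varepsilon)\big)$.*

## 5 Conclusions

For the families (2) with $d\ge2$, and in the ranges of Corollary 1, we have found the worst-case order of the number of stored Schur forms and of the dimension needed to represent all solutions. With $O(\log(1/\varepsilon))$ steps per target, one parameter requires only logarithmically many anchors, while two already require a power of $1/\delta$. Among ordered runs of Algorithm 1, the monotone iteration (4) is optimal up to a constant factor in the number of anchors. Giving up the ordering reduces that number to its square root.

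The lower bounds use matrices of unrestricted size, so smaller bounds are possible for fixed $m$ and $n$. For unordered runs on single-entry families, we have determined the order of the number of anchors only when $\sigma$ is bounded.
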